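# A Polynomial-Time Cyclic Algorithm for Fixed Points of ℓ_p-Nonexpansive Mappings for Every Fixed 1 < p < ∞

Claude

*Autonomous unpublished manuscript*

**Abstract:** Fix $1<p<\infty$. We give a deterministic algorithm that finds an $\varepsilon$-fixed point of any $\ell_p$-nonexpansive mapping of $\mathbb R^d$ having a fixed point in $[-R,R]^d$. It uses a number of evaluations and operations polynomial in $d$ and $\log(R/\varepsilon)$. For rational $p$ its bit complexity is polynomial too. Such a bound is classical for $p=2$. For general $p$, polynomially many evaluations were known to suffice, but we know of no earlier polynomial bound on the running time. The algorithm cycles through the pairs of coordinates and localizes the solution by inequalities in two variables. Its progress rests on a quantitative rigidity theorem for accretive operators on $\ell_p$, $p\ne2$. We apply it to contractions, to accretive variational inequalities on a box, and to multiple-sets split common fixed point problems whose matrix has at most one nonzero entry in each row.

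**Keywords:** nonexpansive mapping; contraction; polynomial-time algorithm; accretive operator; split common fixed point problem

**MSC:** 47H09; 47H10; 47J25; 68Q25

## 1. Introduction

Censor and Segal [1] formulated the split common fixed point problem in 2009, and Moudafi [2] treated it for demicontractive operators. In 2012, López et al. [3] normalized the step of a split method by the observed residual, which made the operator norm unnecessary. Gupta et al. [4] combined this normalization with cyclic control and proved strong convergence for the multiple-sets problem in Hilbert spaces.

These theorems give no bound on the work needed to reach a prescribed accuracy. Outside Hilbert spaces, good bounds are difficult even for a single mapping. We study the following problem: given evaluations of a mapping $T:\mathbb R^d\to\mathbb R^d$ that is nonexpansive in the $\ell_p$ norm, find $x$ such that
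$$\|x-Tx\|_p\le\varepsilon. \tag{1}$$
If $T$ is a contraction with constant $c$, the iteration $x_{k+1}=Tx_k$ may need about $(1-c)^{-1}\log(1/\varepsilon)$ steps to come within $\varepsilon$ of the fixed point. This is exponential in the number of digits of $c$.

For $p=2$, Sikorski et al. [5] and Huang et al. [6] obtained bounds polynomial in $d$ and $\log(1/\varepsilon)$ by the ellipsoid method. The corresponding question for other norms has been studied in complexity theory since the work of Daskalakis and Papadimitriou [7]. Fearnley et al. [8] gave algorithms for $\ell_p$-contractions that are polynomial in each fixed dimension. In 2024, Chen et al. [9] proved that polynomially many evaluations suffice for $p=\infty$; see also [10]. In 2025, Haslebacher et al. [11] extended this to all $p$. The last two results do not provide a polynomial-time way to choose the points of evaluation.

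The obstacle is that an evaluation at $x$ confines a fixed point $z$ to the set
$$\sum_{k=1}^d (x-Tx)_k\,|x_k-z_k|^{p-1}\operatorname{sgn}(x_k-z_k)\ge0, \tag{2}$$
which is generally not convex when $p\neq2$.

In this paper we solve (1) in polynomial time for every fixed $1<p<\infty$. The guiding fact is that nonexpansive retracts of $\ell_p$, $p\ne2$, are very special. By work of Andô [12] and of Davis and Enflo [13], they are described by conditions on two coordinates at a time. We prove a quantitative statement of this kind for approximate fixed points. Its constants stay polynomial however thin the search region becomes. It follows that a computation of low accuracy either solves (1) or discovers a thin strip in some coordinate plane that contains the projection of the solution. Polynomially many strips suffice. As in [3,4], residuals are normalized, so their size need not be known in advance.

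## 2. Preliminaries

Throughout, $d\ge2$, $1<p<\infty$ and $q=\min\{1,p-1\}$. We write $\|\cdot\|$ for the $\ell_p$ norm, $|\cdot|$ for the maximum norm, and $|\cdot|_1,|\cdot|_2$ for the $\ell_1$ and Euclidean norms. The function $\varphi(t)=|t|^{p-1}\operatorname{sgn}t$, the sign function and products of vectors act coordinatewise. We put $\iota=(1,0,\dots,0)$. The letters $C,c$ denote positive constants that depend only on $p$ and may change from line to line.

**Definition 1.** *A mapping $T:\mathbb R^d\to\mathbb R^d$ is nonexpansive if $\|Tx-Ty\|\le\|x-y\|$ for all $x,y$. A mapping $F$ is accretive if $\langle Fx-Fy,\varphi(x-y)\rangle\ge0$ for all $x,y$.*

By Hölder's inequality, $I-T$ is accretive whenever $T$ is nonexpansive.

**Lemma 1.** *If $Y\ge1$ and $|u|,|v|\le Y$, then*
$$p\langle v,\varphi(u)\rangle\ge\|u\|^p-\|u-v\|^p+c\min\{|v|^p,|v|^2/Y\}.$$

**Proof.** By Taylor's formula, $|s-t|^p\ge|s|^p-p\varphi(s)t+ct^2(|s|+|t|)^{p-2}$ for $t\ne0$. Sum over the coordinates. □

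**Lemma 2** (Bang [14])**.** *Given nonzero linear forms $\ell_1,\dots,\ell_N$ on a Euclidean space, one can find, in polynomially many operations, a point $u$ of the unit ball with $|\ell_k(u)|\ge\|\ell_k\|_*/(2N)$ for all $k$. Here $\|\cdot\|_*$ is the dual norm.*

**Proof.** Represent the normalized forms by unit vectors $v_k$, and let $S=\sum\epsilon_kv_k$ with signs $\epsilon_k$. If $\epsilon_k\langle S,v_k\rangle<1/2$, change the sign $\epsilon_k$. This increases $|S|_2^2$ by more than $2$, so it happens at most $N^2$ times. Take $u=S/N$. □

**Lemma 3** (Exponential weights; see [15])**.** *Let $\ell_1,\dots,\ell_N$ be functions on a finite set $\mathcal E$ with $|\ell_t|\le Y\le1/\gamma$. Let $\nu_t$ be the probability measure proportional to $\exp(\gamma\sum_{r<t}\ell_r)$. Then*
$$\max_{\mathcal E}\frac1N\sum_t\ell_t\le\frac1N\sum_t\int\ell_t\,d\nu_t+\gamma Y^2+\frac{\log\#\mathcal E}{\gamma N}.$$

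**Lemma 4** (Riesz inversion; see [16], Chapter V)**.** *Let $0<\kappa<1$ and $h\in C_c^\infty(\mathbb R)$. Then $h=|\cdot|^{\kappa-1}*\varrho$ for a bounded integrable function $\varrho$, namely a constant multiple of $(-\Delta)^{\kappa/2}h$.*

**Lemma 5.** *Take a nonempty finite planar set, a line through two of its points at maximal distance, and $w>0$. Either the set lies within distance $w/2$ of the line, or three of its points span a triangle containing a disc of radius $w/6$.*

**Proof.** A triangle with longest side $D$ and corresponding height above $w/2$ has area above $Dw/4$ and perimeter at most $3D$. □

**Definition 2.** *A chain is a vector $\delta$ of positive numbers with $\delta_1=1$ and $\sum\delta_k\le3$. Put*
$$(Lu)_k=\sum_{l\le k}\delta_lu_l,\qquad \Phi(u)=L^{-1}\varphi(Lu).$$
*A vector $u$ is $\sigma$-regular if $|u|\le20$ and $|(Lu)_k|\ge\sigma$ for all $k$. A mapping $G$ is $\Phi$-accretive if $\langle Gb-Gb',\Phi(b-b')\rangle\ge0$ for all $b,b'$.*

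The map $\Phi$ is an odd, positively homogeneous bijection. With $(Lu)_0=0$ we have
$$\Phi(u)_k=u_kW_k(u),\qquad W_k(u)=\int_0^1\varphi'\big((1-s)(Lu)_{k-1}+s(Lu)_k\big)\,ds, \tag{3}$$
where the product is zero if $u_k=0$. In particular, $\Phi(u)_k$ has the sign of $u_k$.

For $i<j$ put $\delta_{ij}=\sum_{i<k\le j}\delta_k$ and
$$\Pi_{ij}u=\Big((Lu)_i,\ \frac{(Lu)_j-(Lu)_i}{\delta_{ij}}\Big).$$
If $\Phi_{ij}$ denotes the map associated with the planar chain $(1,\delta_{ij})$, then
$$\Pi_{ij}\Phi(u)=\Phi_{ij}(\Pi_{ij}u). \tag{4}$$

**Lemma 6.** *Let $0<\sigma\le1/2$. The following hold with constants independent of the chain and of $d$.*

1. *If $|u|\le20$, then $|\Phi(u)|\le C\max_k|(Lu)_k|^{q-1}$.*
2. *Let $u$ be $\sigma$-regular, and let $\delta'$ be a chain with map $\Phi'$. If $r=|u'-u|+|\delta'-\delta|_1\le\sigma/100$, then $|\Phi'(u')-\Phi(u)|\le\sigma^{-C}r$.*
3. *Let $\nu$ be a finitely supported probability measure on $\sigma$-regular vectors. Then $\Phi_\nu(h)=\int\Phi(u+h)\,d\nu(u)$ is a bijection. If $r=|\Phi_\nu(h)-\Phi_\nu(0)|\le\sigma^C$, then $|h|\le\sigma^{-C}r$.*
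4. *Let $d=2$ and $\mu\ne0$. The function $\langle\mu,\Phi(\cdot)\rangle$ has the sign of a nonzero linear form. If $u$ is $\sigma$-regular and at distance at least $\sigma$ from the kernel of that form, then $|\langle\mu,\Phi(u)\rangle|\ge\sigma^C|\mu|_1$.*

**Proof.** The number $W_k$ is a divided difference $W(s,t)$ of $\varphi$. For bounded arguments, $W(s,t)\le C|t|^{q-1}$. Indeed, use the derivative of $\varphi$ if $|s-t|\le|t|/2$, and its $q$-Hölder continuity otherwise. This gives part 1.

If $\sigma/2\le|s|,|t|\le100$, then $W$, $1/W$ and the first derivatives of $W$ are bounded by $\sigma^{-C}$. For equal signs this follows from (3), and for opposite signs from $|s-t|\ge\sigma$. The same bounds hold for $W(0,t)=|t|^{p-2}$. This gives part 2.

The $k$th coordinate of $L\Phi_\nu(h)$ is an increasing bijective function of $(Lh)_k$, with slope at least $\sigma^C$ on $[-\sigma/2,\sigma/2]$. Hence $\Phi_\nu$ is bijective, and $|Lh|\le\sigma^{-C}r$ for small $r$. Part 3 now follows from
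$$h_k\int W_k(u+h)\,d\nu=\Phi_\nu(h)_k-\Phi_\nu(0)_k-\int u_k\big(W_k(u+h)-W_k(u)\big)\,d\nu .$$

Finally, $\langle\mu,\Phi(u)\rangle=\varphi(a(Lu)_1)+\varphi(a'(Lu)_2)$ for some $(a,a')\ne0$. This has the sign of $a(Lu)_1+a'(Lu)_2$. By part 3, we can change $\Phi(u)$ by $\pm\sigma^C\operatorname{sgn}\mu$ while moving $u$ a distance less than $\sigma$. The sign is preserved, which proves part 4. □

## 3. Main Result

An *operation* means an arithmetic operation, a comparison, or the evaluation of a power or an exponential.

**Theorem 1.** *Fix $1<p<\infty$. There is a deterministic algorithm with the following property. It is given $R\ge1$, $0<\varepsilon<1$ and an evaluation oracle for an $\ell_p$-nonexpansive mapping $T:\mathbb R^d\to\mathbb R^d$ having a fixed point in $[-R,R]^d$. It returns $x$ with $\|x-Tx\|\le\varepsilon$ after at most*
$$\big(d+\log(2R/\varepsilon)\big)^{C}$$
*evaluations and operations, where $C$ depends only on $p$. If $p$ is rational and the oracle supplies values to any requested number of digits, a bound of the same form holds for the number of bit operations.*

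### 3.1. The Algorithm

After rescaling, $T$ has a fixed point $z$ with $|z|\le1/2$. Let $n$ be the least integer exceeding $d$, $\log_2(1/\varepsilon)$ and a sufficiently large constant depending on $p$. Put
$$F=I-T,\qquad Z=\{z':|z'-z|\le2^{-n^2}\}.$$
We use parameters
$$\theta=n^{-8}\gg\rho\gg\beta\gg\eta\gg\alpha\gg\gamma,\qquad\lambda=\rho^2\beta^2 .$$
They are chosen from left to right. Each is a negative integer power of $n$, smaller than every fixed power of its predecessors that occurs in the proof. The exponents depend only on $p$.

The algorithm maintains slabs $|\langle a_r,x\rangle-c_r|\le1$, $r=1,\dots,m$, starting with $|x_k|\le1$, $k=1,\dots,d$. It repeats the following stage.

**Step 1 (coordinates).** Let $Q=\sum a_ra_r^{\mathsf T}$ and $E=\{u:\langle Qu,u\rangle\le1\}$. Let $\bar x$ minimize $\sum(\langle a_r,x\rangle-c_r)^2$. Applying Lemma 2 twice, choose $e,e'\in E$ such that, with $\tau_k=e'_k/e_k$,
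$$|e_k|\ge n^{-2}\max_{u\in E}|u_k|,\qquad|\tau_i-\tau_j|\ge n^{-3}\max_{u\in E}\Big|\frac{u_i}{e_i}-\frac{u_j}{e_j}\Big|. \tag{5}$$
Relabel the coordinates so that $\tau_1<\dots<\tau_d$. Set $\delta_1=1$ and $\delta_k=(\tau_k-\tau_{k-1})/(2n^2)$. Since $|\tau_k|\le n^2$, we have $\sum\delta_k\le2$. Define
$$x(b)=\bar x+n^7e\,Lb,\qquad G(b)=L^{\mathsf T}\big(\varphi(n^7e)\,F(x(b))\big)+2^nP(b), \tag{6}$$
where $P(b)_k=(|b_k|-2)_+\operatorname{sgn}b_k$.

**Step 2 (cycle through the pairs).** For each $i<j$ do the following, writing $\Pi=\Pi_{ij}$. Put $\hat\delta_1=1$ and
$$\hat\delta_k=\delta_k+\gamma^2+\gamma\frac{\delta_k}{\delta_{ij}}\mathbf 1_{\{i<k\le j\}}\quad(k\ge2).$$
Let $\hat L,\hat\Pi$ correspond to this chain. Let $\hat\varphi$ agree with $\varphi$ outside $(-\alpha,\alpha)$ and be linear on $[-\alpha,\alpha]$. Put
$$\hat\Phi(u)=\hat L^{-1}\hat\varphi(\hat Lu),\qquad S(u)=\Lambda\,\#\{k:|(\hat Lu)_k|\le2\alpha\},\qquad\Lambda=1+7\operatorname{Lip}(\hat\varphi|_{[-21,21]}).$$
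For a *grid point* $\zeta\in\beta\mathbb Z^2\cap[-5,5]^2$, let
$$\mathcal E(\zeta)=\{b:\hat Lb\in\gamma^3\mathbb Z^d,\ |b|\le3,\ |\hat\Pi b-\zeta|\le\beta\}.$$

For every triple $(\zeta_0,\zeta_1,\zeta_2)$ for which these sets are nonempty, perform a *run* of $N=\gamma^{-2}$ iterations. At iteration $t$, let $\nu_{l,t}$ be the probability measure on $\mathcal E(\zeta_l)$ proportional to $\exp(\gamma\sum_{r<t}\ell_r)$. Let $\nu_t=(\nu_{0,t}+\nu_{1,t}+\lambda\nu_{2,t})/(2+\lambda)$. Choose $b_t$ with
$$|b_t|\le4,\qquad\Big|\int\hat\Phi(b_t-b)\,d\nu_t(b)\Big|\le2\eta,\qquad\int S(b_t-b)\,d\nu_t(b)\le2\eta. \tag{7}$$
If $\|F(x(b_t))\|\le\varepsilon$, return $x(b_t)$. Otherwise set
$$g_t=\frac{G(b_t)}{|G(b_t)|_1},\qquad\ell_t(b)=\langle g_t,\hat\Phi(b_t-b)\rangle+S(b_t-b).$$
At the end of the run let $\Theta_l=\max_{\mathcal E(\zeta_l)}N^{-1}\sum_t\ell_t$, and *reject* $\zeta_0$ if $\Theta_0<-2\eta$.

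**Step 3 (a new slab).** Let $\mathcal C_{ij}$ consist of the grid points in $[-2,2]^2$ that were never rejected for the pair $(i,j)$. Find a pair for which the first alternative of Lemma 5 holds for $\mathcal C_{ij}$ with $w=\theta$. Write the resulting line as $\langle\mu,\zeta\rangle=c'$, with $|\mu|_2=1$. Add the slab
$$\theta^{-1}|\langle\mu,\Pi_{ij}b\rangle-c'|\le1, \tag{8}$$
expressed in the variable $x=x(b)$. It involves only $x_i$ and $x_j$.

The main task is to show that Step 3 always finds a pair.

### 3.2. Rigidity of Accretive Operators

In this subsection $p\ne2$. Put $\kappa=\min\{p-1,1/(p-1)\}\in(0,1)$ and $\psi(t)=|t|^\kappa\operatorname{sgn}t$. The next proof recovers arbitrary functions from translates of a power, an idea familiar from equimeasurability theorems [17]. Its constant does not depend on the spacing of the points.

**Lemma 7.** *Let $X\subset[0,1]$ have $d$ points, and give functions on $X$ the norm $[f]=\max\{\sup|f|,\operatorname{Lip}f\}$. Let $\mathcal B$ be a bilinear form with $\mathcal B(f,\psi(f))\ge0$ for all $f$. If the functionals $\mathcal B(1,\cdot)$ and $\mathcal B(\mathrm{id},\cdot)$ have norm at most $\epsilon$, then $\mathcal B$ has norm at most $d^C\epsilon$.*

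**Proof.** We may assume that $\mathcal B$ has norm $1$ and that $0<\epsilon\le1/16$. Fix $f$ with $[f]\le1$, extend it to a $1$-Lipschitz function on $\mathbb R$, and let $s=\pm\sqrt\epsilon$. Expanding $\mathcal B(1+sf,\psi(1+sf))\ge0$ gives
$$|\mathcal B(f,1)|\le C\sqrt\epsilon. \tag{9}$$

Let $Y\ge2$ and $y\in[-Y,Y]\setminus X$. Let $x_0$ be a point of $X$ nearest to $y$, and put
$$r=|x_0-y|,\quad u=\mathrm{id}-y,\quad f_0=f-f(x_0),\quad D=\psi(u+sf_0)-\psi(u).$$
Where $|u|\ge r$ we have $|f_0|\le2|u|$. Thus $u+sf_0$ lies between $u/2$ and $3u/2$ there, and
$$|D|\le C|s||f_0||u|^{\kappa-1}\le C|s||u|^\kappa,\qquad|D'|\le C|s||u|^{\kappa-1}\ \text{ a.e.}$$
For $x,x'\in X$ on opposite sides of $y$ we have $|u(x)|^\kappa+|u(x')|^\kappa\le r^{\kappa-1}|x-x'|$. Consequently,
$$[D]\le C|s|r^{\kappa-1},\qquad[\psi(u)]\le2Yr^{\kappa-1}.$$
The functional $\mathcal B(u,\cdot)$ has norm at most $2Y\epsilon$. Hence $\mathcal B(u+sf_0,\psi(u)+D)\ge0$, for both signs of $s$, yields $|\mathcal B(f_0,\psi(u))|\le CY^2\sqrt\epsilon\,r^{\kappa-1}$.

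Put $k_y(x)=\psi(x-y)-\psi(\min X-y)$. Using (9) and the bound on $\mathcal B(1,\cdot)$, we obtain
$$|\mathcal B(f,k_y)|\le CY^2\sqrt\epsilon\sum_{x\in X}|x-y|^{\kappa-1}\qquad(|y|\le Y). \tag{10}$$
For $|y|>Y$ we use $|\mathcal B(f,k_y)|\le[k_y]\le C|y|^{\kappa-1}$.

Let $a<a+h$ be consecutive points of $X$. Let $g$ equal $0$ at the points up to $a$ and $h$ at the remaining points. On $X$ we have $g(x)=h\chi((x-a)/h)$, where $\chi$ is a fixed smooth function equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. By Lemma 4, $\chi'=\psi'*\varrho$ with $\varrho$ bounded and integrable. Integration gives
$$g=h^{1-\kappa}\int k_{a+hv}\,\varrho(v)\,dv\quad\text{on }X.$$
The integrals $\int|v-v_0|^{\kappa-1}|\varrho(v)|\,dv$ are bounded uniformly in $v_0$. So, by (10), the range $|a+hv|\le Y$ contributes at most $CdY^2\sqrt\epsilon$ to $|\mathcal B(f,g)|$. In the other range, $|v|\ge Y/2$ and $|a+hv|\ge h|v|/2$, so its contribution is at most $CY^{\kappa-1}$.

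Every function of norm at most $1$ is a combination of $1$ and these $d-1$ step functions, with coefficients in $[-1,1]$. Therefore
$$1\le Cd\big(dY^2\sqrt\epsilon+Y^{\kappa-1}\big).$$
Taking $Y$ to be a large fixed power of $d$ gives $\epsilon\ge d^{-C}$. □

For a matrix $B$ let $\|B\|_{\infty,1}=\max_{|u|\le1}|Bu|_1$. This norm is invariant under transposition. In the next two proofs, $K$ denotes a quantity of the form $\sigma^{-C}$ that may change from line to line.

**Lemma 8.** *Let $\Psi(w)=L^{-1}\psi(Lw)$, and let $B$ be a matrix with $\langle Bw,\Psi(w)\rangle\ge0$ for all $w$. Let $0<\sigma\le1/(2dM)$. Suppose that $w_1,\dots,w_M$ satisfy $|w_l|\le1/\sigma$ and*
$$\max_l|\langle\mu,\Pi_{ij}w_l\rangle|\ge\sigma|\mu|_2\qquad(i<j,\ \mu\in\mathbb R^2). \tag{11}$$
*Then $\|B\|_{\infty,1}\le\sigma^{-C}\max_l|Bw_l|_1$.*

**Proof.** Write $\epsilon=\max_l|Bw_l|_1$ and $\|f\|_\delta=|L^{-1}f|$. This norm satisfies $|f|\le3\|f\|_\delta$, $|f_i-f_j|\le\delta_{ij}\|f\|_\delta$ and $\|fg\|_\delta\le C\|f\|_\delta\|g\|_\delta$.

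Let $V=\{\sum t_lLw_l:|t|_2\le1\}$. Every $f\in V$ has $\|f\|_\delta\le K$ and $|BL^{-1}f|_1\le K\epsilon$. Each coordinate of $f$ has the form $\langle\mu,\Pi_{ij}L^{-1}f\rangle$ with $|\mu|_2\ge1$. So (11) and Lemma 2, applied in the variable $t$, give $v\in V$ with $|v_k|\ge1/K$ for all $k$. Multiplication by each of $v$, $1/v$, $\psi(v)$ and $1/\psi(v)$ then has norm at most $K$ with respect to $\|\cdot\|_\delta$.

The form $f\mapsto f_j/v_j-f_i/v_i$ equals $\langle\mu,\Pi_{ij}L^{-1}f\rangle$ with $\mu_2=\delta_{ij}/v_j$. A second application of Lemma 2 gives $v'\in V$ such that $\xi=v'/v$ satisfies
$$|\xi|\le K,\qquad\delta_{ij}/K\le|\xi_i-\xi_j|\le K\delta_{ij}.$$
After an affine rescaling by a factor $1/K$, the numbers $\xi_k$ form a set $X\subset[0,1]$. The norms $[\cdot]$ and $\|\cdot\|_\delta$ are equivalent within a factor $K$.

Now consider $\mathcal B(f,g)=\langle BL^{-1}(vf),L^{-1}(\psi(v)g)\rangle$. Since $\psi$ is multiplicative, $\mathcal B(f,\psi(f))\ge0$. Also, $\mathcal B(1,\cdot)$ and $\mathcal B(\mathrm{id},\cdot)$ have norm at most $K\epsilon$. Lemma 7 finishes the proof. □

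The next proposition turns approximate zeros that are spread out in every coordinate pair into a whole cube of approximate zeros.

**Proposition 1.** *There is $C_1=C_1(p)$ with the following property. Let $G$ be continuous and $\Phi$-accretive, and let $0<\sigma\le1/(2dM)$. Let $b^1,\dots,b^M$ satisfy $|b^l|\le2.1$ and $|G(b^l)|_1\le\tau$. Suppose that for no $i<j$ do the points $\Pi_{ij}b^l$ lie in a strip of width $\sigma$. Then there is $y$ with $|y|\le2.1$ and*
$$\max_{|b-y|\le\sigma^{C_1}}|G(b)|_1\le\sigma^{-C_1}\tau+2^{-1/\sigma}\max_{|b|\le3}|G(b)|_1 .$$

**Proof.** *Choice of the center.* Take independent weights $\lambda_l$, uniform on $[1,2]$, and define $y$ by $\sum\lambda_l\varphi(Ly-Lb^l)=0$. Fix $k$ and a value $a=(Lb^{l'})_k$. If $|(Ly)_k-a|\le r$, then
$$\Big|\sum_l\lambda_l\varphi\big(a-(Lb^l)_k\big)\Big|\le CMr^q.$$
By the strip hypothesis, some coefficient in this sum has modulus at least $(\sigma/2)^{p-1}$. So the event has probability at most $CMr^q\sigma^{1-p}$. By a union bound, there are weights for which every $u_l=y-b^l$ is $1/K$-regular. Fix such weights and put $w_l=\Phi(u_l)$. Then
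$$\sum\lambda_lw_l=0, \tag{12}$$
and (3) shows that $y_k$ is a weighted mean of the $b^l_k$. Hence $|y|\le2.1$.

*Linear operators.* We claim that every $\Phi$-accretive matrix $D$ satisfies
$$\|D\|_{\infty,1}\le K\max_l|D^{\mathsf T}w_l|_1. \tag{13}$$
Let $p>2$, so that $\Psi=\Phi^{-1}$. By (4), the strip hypothesis and Lemma 6(4), the $w_l$ satisfy (11) with $1/K$ in place of $\sigma$. Apply Lemma 8 to $B=D^{\mathsf T}$.

Let $p<2$, so that $\Psi=\Phi$. Normalize $\|D\|_{\infty,1}=1$ and let $\epsilon>0$ bound the maximum in (13). We may assume $\epsilon\le1/K$. By Lemma 6(3), there is $h$ with $|h|\le K\sqrt\epsilon$ and $\Phi(u_l+h)=w_l-\sqrt\epsilon\operatorname{sgn}(Du_l)$. Then
$$0\le\langle D(u_l+h),\Phi(u_l+h)\rangle\le K\epsilon-\sqrt\epsilon\,|Du_l|_1 .$$
Thus $|Du_l|_1\le K\sqrt\epsilon$. Lemma 8, applied to $D$ and the $u_l$, gives $1\le K\sqrt\epsilon$. This proves (13).

*Oscillation of $G$.* Let $r_0\le1/K$ and $\vartheta\le1/200$ be small numbers to be chosen. Put
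$$m(r)=\max_{|b-y|\le r}|G(b)|_1,\qquad\Delta=\frac{r_0}{2\lceil1/\sigma\rceil},\qquad s=\vartheta\Delta,$$
and let $r_0+2\Delta\le r\le2r_0$. For $|b-y|\le r$, accretivity gives
$$\langle G(b),\Phi(b-b^l)\rangle\ge-K\tau. \tag{14}$$
By Lemma 6(2) we may replace $\Phi(b-b^l)$ by $w_l$ at a cost of $Kr_0m(r)$. In view of (12), the resulting lower bounds imply
$$|\langle G(b),w_l\rangle|\le A:=K\big(\tau+r_0m(r)\big).$$

Let $G_s(b)$ be the mean of $G$ over $b+[-s,s]^d$. This map is $C^1$ and $\Phi$-accretive, so its Jacobians are $\Phi$-accretive. Each partial derivative is a difference of two face averages divided by $2s$. For $|b-y|\le r-s$, the Jacobian $D$ therefore satisfies $|D^{\mathsf T}w_l|_1\le dA/s$. With $v=G_s(y)$, inequality (13) gives $|G_s(b)-v|_1\le KA/\vartheta$ on that cube.

Now let $|b-y|\le r-2\Delta$. Apply Lemma 6(3) at whichever of $\pm\iota$ pairs nonnegatively with $G(b)-v$. We obtain a $\frac12$-regular $u$ with $|u|\le1.1$ and
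$$\langle G(b)-v,\Phi(u)\rangle\ge c|G(b)-v|_1 .$$
For $|u'|\le\vartheta$, accretivity and Lemma 6(2) give
$$\langle G(b+\Delta(u+u'))-G(b),\Phi(u)\rangle\ge-C\vartheta m(r).$$
Averaging over $u'$, we conclude that
$$|G(b)-v|_1\le A':=KA/\vartheta+C\vartheta m(r).$$

*Size of $G$.* By (12) and Lemma 6(3), some $b$ with $|b-y|\le r_0$ satisfies $\sum\lambda_l\Phi(b-b^l)=-(r_0/K)\operatorname{sgn}v$. Summing (14) at this point gives $|v|_1\le A'+K\tau/r_0$. Hence
$$m(r-2\Delta)\le\big(C\vartheta+Kr_0/\vartheta\big)m(r)+\frac{K\tau}{r_0\vartheta}.$$
Choose first the constant $\vartheta$, and then $r_0=\sigma^C$, so that the coefficient of $m(r)$ is at most $1/2$. Iterating from $r=2r_0$ down to $r_0$ proves the proposition. □

### 3.3. Proof of Theorem 1

We begin with an observation valid for every $p$. If $z'\in Z$, then $\|Tx-z'\|\le\|x-z'\|+2d\,2^{-n^2}$. So Lemma 1 gives
$$\langle Fx,\varphi(x-z')\rangle\ge2^{-n^2}\quad\text{whenever }|x|\le n^8,\ \|Fx\|>\varepsilon/2. \tag{15}$$
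For $p=2$ this is a linear cut that preserves the cube $Z$, and the theorem follows from the ellipsoid method [5,6,18]. Assume from now on that $p\ne2$.

Suppose that, at the start of a stage, all slabs contain $Z$ and $m\le3n^3$. Suppose also that the stage returns no solution. We show that it adds a slab containing $Z$ and at least doubles $\det Q$.

**The coordinates.** Since the slabs contain $Z$, we have $|a_r|_1\le2^{n^2}$. Thus $I\preceq Q\preceq m4^{n^2}I$, and (5) implies $\delta_k\ge2^{-2n^2}$.

The least-squares property of $\bar x$ gives $Z-\bar x\subset\sqrt m\,E$. For $u\in E$, (5) gives $|L^{-1}(u/e)|\le2n^5$. Hence every point of $Z$ has the form $x(b')$ with $|b'|\le1$. For $|b|\le4$ we have $|x(b)|\le n^8$, and the first term of $G(b)$ in (6) has norm at most $n^C$.

By multiplicativity of $\varphi$,
$$\big\langle L^{\mathsf T}(\varphi(n^7e)v),\Phi(b-b')\big\rangle=\big\langle v,\varphi(x(b)-x(b'))\big\rangle.$$
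Also, $P$ is $\Phi$-accretive by (3). So $G$ is $\Phi$-accretive. Since $|\Phi(u)|\le C/\min\delta_k$ for $|u|\le5$, inequality (15) yields, at every query,
$$\langle g_t,\Phi(b_t-b')\rangle>0\quad(x(b')\in Z),\qquad|G(b_t)|_1\ge2^{-n^3}. \tag{16}$$

**A point satisfying (7) exists.** Put $\chi_k(\xi)=\int\hat\varphi(\xi-(\hat Lb)_k)\,d\nu_t(b)$. For $s\in[0,\eta]$, define $b(s)$ by $(\hat Lb(s))_k=\chi_k^{-1}(s)$. Then
$$\int\hat\Phi(b(s)-b)\,d\nu_t(b)=s\iota.$$
By the analogue of (3), each $b(s)_k$ with $k\ge2$ is a weighted mean of numbers in $[-3,3]$. Also $|b(s)_1|\le4$.

Call $\xi$ *crowded for $k$* if $\nu_t\{b:|(\hat Lb)_k-\xi|\le3\alpha\}>\eta/(d\Lambda)$. The crowded set lies in $[-10,10]$ and has measure at most $6\alpha d\Lambda/\eta\le Cd\alpha^q/\eta$. Since $\hat\varphi'(\xi)\le C|\xi|^{q-1}$ on $[-21,21]$, its image under $\chi_k$ has measure at most $C(d\alpha^q/\eta)^q<\eta/d$.

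Hence some $s\in[0,\eta]$ avoids all $d$ images. Moreover, $\chi_k'\ge\alpha^p$ on the relevant range. Rounding $s$ down to a multiple of $\gamma$ therefore moves each $\chi_k^{-1}(s)$ by at most $\alpha/2$. So a search through these multiples finds a point satisfying (7), even with $\eta$ in place of $2\eta$.

**What a run measures.** We have $|\ell_t|\le(d+1)\Lambda$ on each $\mathcal E(\zeta_l)$. By Lemma 3 and (7),
$$\Theta_0+\Theta_1+\lambda\Theta_2\le15\eta. \tag{17}$$
The vector $(\hat\delta_k/\hat\delta_{ij})_{i<k\le j}$ is a mixture of $(\delta_k/\delta_{ij})$ and the uniform vector, the latter having weight at most $d\gamma$. Therefore
$$|\hat\delta-\delta|_1\le2\gamma,\qquad|\hat\Pi b-\Pi b|\le2d\gamma|b|. \tag{18}$$

Suppose that $|b'|\le2.5$ and $|\Pi b'-\zeta_l|\le3\beta/4$. We claim that $\mathcal E(\zeta_l)\neq\emptyset$ and
$$\Theta_l\ge\frac1N\sum_t\min\{1,\langle g_t,\Phi(b_t-b')\rangle\}-\eta. \tag{19}$$
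Round $\hat Lb'$ to $\gamma^3\mathbb Z^d$. This gives $b''\in\mathcal E(\zeta_l)$ with $|b''-b'|\le\gamma$. If $S(b_t-b'')>0$, then $\ell_t(b'')\ge1$ by the choice of $\Lambda$. Otherwise $b_t-b''$ is $2\alpha$-regular for $\hat\delta$, and $\hat\varphi=\varphi$ at all the arguments involved. Lemma 6(2) then gives $|\hat\Phi(b_t-b'')-\Phi(b_t-b')|\le\eta$. This proves (19).

By (16) and (19), if $x(b')\in Z$ and $\zeta_0$ is a grid point nearest to $\Pi b'$, then $\Theta_0\ge-\eta$ in every run. Thus $\zeta_0\in\mathcal C_{ij}$. It follows that the left side of (8) is at most $3/4$ on $Z$.

**Step 3 finds a pair.** Suppose it does not. By Lemma 5, each $\mathcal C_{ij}$ contains the vertices of a triangle that contains a disc of radius $\theta/6$. Let
$$H=\min_{|y|\le2.1}\ \max_{|b-y|\le\rho}|G(b)|_1,$$
and fix a minimizer $y$. We shall exhibit a run that rejects a vertex.

For a given pair, call a grid point $\zeta$ *admissible* if it lies within $\theta/12$ of the center of the disc and, for each vertex $\zeta'$, the vectors
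$$\tfrac12(\zeta'-\zeta)\quad\text{and}\quad\tfrac12(\zeta'+\zeta)-\Pi y$$
are $\theta^2$-regular for the planar chain. These conditions exclude twelve strips of width at most $4\theta^2$. By comparison of areas, the admissible points do not lie in a strip of width $\theta^2$. By Lemma 5, three of them lie in no strip of width $\theta^3$. Select three such points for each pair.

For a selected $\zeta$, the set $\{b:\Pi b=\zeta,\ |b|\le2.1\}$ contains a point $b^0$ with $|b^0|\le2$. Indeed, put the first component of $\zeta$ in position $1$, the second in positions $i+1,\dots,j$, and zeros elsewhere. By Brouwer's theorem, the variational inequality for $G$ on this set has a solution $b^\zeta$. In particular, $\langle G(b^\zeta),b^\zeta-b^0\rangle\le0$. If $|b^\zeta|=2.1$, the term $2^nP$ would make this quantity at least $2^n/100-n^C>0$. So $|b^\zeta|<2.1$, and $G(b^\zeta)$ is orthogonal to $\ker\Pi$. Thus
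$$G(b^\zeta)=\Pi^{\mathsf T}\mu^\zeta,\qquad|G(b^\zeta)|_1\le2|\mu^\zeta|_1$$
for some $\mu^\zeta\in\mathbb R^2$.

Apply Proposition 1 to these $3\binom d2$ points, with $\sigma=\theta^3$ and $\rho\le\sigma^{C_1}$. By the minimality of $H$, some pair and some selected point $\zeta_1$ satisfy, with $\mu=\mu^{\zeta_1}$,
$$|\mu|_1\ge\tfrac12\rho\,\big(H-2^{-n^4}\big). \tag{20}$$
Fix this pair. The disc of radius $\theta/12$ about $\zeta_1$ lies in the triangle. So there is a vertex $\zeta_0$ for which $\zeta_0-\zeta_1$ lies in the half-plane $\langle\mu,\Phi_{ij}(\cdot)\rangle>0$, at distance at least $\theta/12$ from its boundary. If $\mu=0$, take any vertex. Let $\zeta_2$ be a grid point nearest to $\Pi y$, and consider the run $(\zeta_0,\zeta_1,\zeta_2)$.

We first locate its queries. Put $\omega=(\zeta_0+\zeta_1)/2$. For $b$ in the support of $\nu_t$, the vectors $\omega-\hat\Pi b$ are $\theta^2/2$-regular for the chain $(1,\hat\delta_{ij})$. By oddness and Lemma 6(2), the $\nu_t$-mean of their images under the planar map has norm at most $\theta^{-C}\beta$. At $\hat\Pi b_t$, the corresponding mean formed with $\hat\varphi$ has norm at most $6\eta$, by (4) and (7).

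By Lemma 6(3), this last value is also attained within $\theta^{-C}\beta$ of $\omega$, where $\hat\varphi$ and $\varphi$ give the same mean. The mean map is injective because $\hat\varphi$ is strictly increasing. Together with (18), this gives
$$|\Pi b_t-\omega|\le\theta^{-C}\beta\quad\text{for all }t.$$

Put $u_t=\min\{1,H/|G(b_t)|_1\}$, and let $\bar u$ be the mean of the $u_t$. By accretivity, Lemma 6(4) and (20),
$$\langle G(b_t),\Phi(b_t-b^{\zeta_1})\rangle\ge\langle\mu,\Phi_{ij}(\Pi b_t-\zeta_1)\rangle\ge\theta^C|\mu|_1\ge\rho^2\big(H-2^{-n^4}\big).$$
Hence (16) and (19) give
$$\Theta_1\ge\rho^2\bar u-2\eta. \tag{21}$$

To bound $\Theta_2$, note that accretivity and $|g_t|_1=1$ imply
$$\langle g_t,\Phi(b_t-b)\rangle\ge-u_t|\Phi(b_t-b)|\qquad(|b-y|\le\rho). \tag{22}$$
Let $y_s=y+s\iota$, with $s$ uniform on $[0,\beta/4]$. By Lemma 6(1), the mean of $1+|\Phi(b_t-y_s)|$ over $s$ is at most $Cd/\beta\le\beta^{-2}$.

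With probability at least $1/2$, the vector $b_t-y_s$ is $\beta^2$-regular. In that case Lemma 6(3) gives $b$ with $|b-y|\le\rho$ and $\Phi(b_t-b)=\Phi(b_t-y_s)-\beta^C\operatorname{sgn}g_t$. Then (22) yields
$$\langle g_t,\Phi(b_t-y_s)\rangle\ge\beta^C-u_t\big(1+|\Phi(b_t-y_s)|\big).$$
For the other values of $s$ we use (22) directly. Apply (19) to $y_s$ and average over $s$ to get
$$\Theta_2\ge\tfrac12\beta^C-\beta^{-2}\bar u-\eta. \tag{23}$$

Since $\lambda=\rho^2\beta^2$, the terms containing $\bar u$ cancel when (21) and (23) are inserted in (17). We obtain
$$\Theta_0\le18\eta-\tfrac12\lambda\beta^C<-3\eta.$$
Thus $\zeta_0$ is rejected, contrary to $\zeta_0\in\mathcal C_{ij}$.

**The number of stages.** The displacements $e$ and $e'$ of $x$ change $\Pi_{ij}b$ by $n^{-7}(1,0)$ and $n^{-7}(\tau_i,2n^2)$. For a unit vector $\mu$, one of these has inner product with $\mu$ of modulus at least $n^{-7}/2$. So the coefficient vector $a$ of (8) satisfies $\langle Q^{-1}a,a\rangle\ge n^2/4$. Hence $\det Q$ at least doubles, and
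$$2^{m-d}\le\det Q\le\big(m4^{n^2}\big)^d.$$
This is impossible for $m=3n^3$. The algorithm therefore returns a solution before that many slabs have been created.

**The cost of a stage.** There are polynomially many pairs, runs and iterations. In the variables $\xi=\hat Lb$, each $\ell_t$ is a sum of functions of one coordinate, and each $\xi_k$ takes $O(\gamma^{-3})$ values. The set $\mathcal E(\zeta)$ is defined by
$$|\xi_1|\le3,\qquad|\xi_k-\xi_{k-1}|\le3\hat\delta_k,$$
and one condition on $(\xi_i,\xi_j)$. After enumerating $(\xi_i,\xi_j)$, the usual sum and maximum recursions along a path compute $\Theta_l$ and all one-coordinate marginals of $\nu_t$. These marginals suffice to find $b_t$. The inverses $\chi_k^{-1}$ are needed only to within $\gamma^4$ and are found by bisection.

**Finite precision.** Let $p$ be rational. Every quantity that is inverted has modulus between $2^{-n^C}$ and $2^{n^C}$. The powers and exponentials that occur have Hölder constants at most $2^{n^C}$ on the relevant ranges. Conditions (5) and (7) are met with room to spare, so $e,e'$ and $b_t$ can be taken rational, with polynomially many bits. The operator $G$ is exactly $\Phi$-accretive for the rational coordinates chosen.

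By (16), polynomial precision in $T$, $g_t$, the marginals and $\Theta_l$ changes the above estimates by less than $\eta/2$. This is harmless, because the rejection threshold $-2\eta$ separates the bounds $-\eta$ and $-3\eta$. The factor $1/2$ in (15) allows an approximate stopping test. Finally, the margin between $3/4$ and $1$ in (8) allows each new slab to be rounded to a fixed polynomial number of bits. Thus lengths do not grow from stage to stage, and the proof is complete. □

**Remark 1.** *For each fixed $1<p<\infty$, Theorem 1 strengthens the polynomial query bound of Haslebacher et al. [11] to a polynomial time bound, at the price of more queries. Unlike the bounds of Fearnley et al. [8], it is polynomial in the dimension.*

**Remark 2.** *For an even integer $p$, inequality (2) is linear in the monomials $z_k^r$, $r<p$. This suggests a simpler cutting-plane method in a lifted space, and we make no claim of novelty for those exponents. No such finite linearization exists for the other values of $p$.*

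**Remark 3.** *The exponent $C$ is large, and the algorithm is not proposed as a practical method. The proof gives no uniform exponent as $p$ approaches $1$, $2$ or $\infty$, and it does not cover $p=1$ or $p=\infty$. It uses accretivity between arbitrary points, so it does not cover general demicontractive mappings.*

## 4. Applications

The exponent $1<p<\infty$ remains fixed, and polynomial time is understood as in Theorem 1.

### 4.1. Contractions of the Cube

**Theorem 2.** *Let $T:[0,1]^d\to[0,1]^d$ be an $\ell_p$-contraction with constant $c_0<1$. A point within $\varepsilon$ of its fixed point can be found in time polynomial in $d$, $\log(1/\varepsilon)$ and $\log(1/(1-c_0))$.*

**Proof.** The coordinatewise projection $P_0$ onto the cube is nonexpansive. Apply Theorem 1 to $TP_0$ with accuracy $(1-c_0)\varepsilon$, and use $\|x-z\|\le\|x-TP_0x\|/(1-c_0)$. □

### 4.2. Multiple-Sets Split Common Fixed Point Problem

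Let $S_1,\dots,S_N$ and $T_1,\dots,T_M$ be $\ell_p$-nonexpansive mappings of $\mathbb R^d$ and $\mathbb R^m$, respectively. Let $A$ be an $m\times d$ matrix with at most one nonzero entry in each row. Weighted sampling operators are of this kind.

**Theorem 3.** *Suppose that some $z\in[-R,R]^d$ satisfies $S_iz=z$ and $T_jAz=Az$ for all $i,j$. Put $R'=R(1+\max|A_{rk}|)$. A point $x$ with*
$$\|x-S_ix\|\le\varepsilon,\qquad\|Ax-T_jAx\|\le\varepsilon\quad\text{for all }i,j$$
*can be found in time polynomial in $d,m,N,M$ and $\log(R'/\varepsilon)$.*

**Proof.** The graph of $A$ is spanned by disjointly supported vectors $v_1,\dots,v_d$. By Hölder's inequality,
$$P_Aw=\sum_k\|v_k\|^{-p}\langle w,\varphi(v_k)\rangle v_k$$
is a nonexpansive projection onto the graph.

The $J=N+M+1$ mappings $(S_i,I)$, $(I,T_j)$ and $P_A$ all fix $w^*=(z,Az)$. Apply Theorem 1 to their average with accuracy $\varepsilon'$, obtaining $w=(x,y)$. For each of these mappings $V$, the number $\langle w-Vw,\varphi(w-w^*)\rangle$ is nonnegative. Their sum is at most $J\varepsilon'\|w-w^*\|^{p-1}$.

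The proof of Theorem 1 gives $|w|\le2R'n^8$, where $n=O(d+m+\log(R'/\varepsilon'))$. By Lemma 1, the choice $\varepsilon'=(\varepsilon/(2J(d+m)R'))^C$ therefore makes every $\|w-Vw\|$ at most $\varepsilon/(4(1+\|A\|))$. Then $\|y-Ax\|\le\varepsilon/4$, and the assertion follows from nonexpansiveness of the $T_j$. □

We do not prove the corresponding statement for an arbitrary matrix $A$.

### 4.3. Variational Inequality Problem

Let $\Omega=[-R,R]^d$, with coordinatewise projection $P_\Omega$ and normal cone $N_\Omega$. A point $y\in\Omega$ satisfies $\langle Fy,x-y\rangle\ge0$ for all $x\in\Omega$ exactly when $y=P_\Omega(y-Fy)$.

**Theorem 4.** *Let $F:\Omega\to\mathbb R^d$ be $\ell_p$-accretive and Lipschitz with a known constant $L_0\ge1$. A point $y\in\Omega$ with $\|y-P_\Omega(y-Fy)\|\le\varepsilon$ can be found in time polynomial in $d$ and $\log(L_0R/\varepsilon)$.*

**Proof.** Put $h=1/(2L_0)$, and let $Tx$ be the solution $y$ of $y=P_\Omega(x-hFy)$. The right side is a $\frac12$-contraction in $y$. So $Tx$ can be computed to any number of digits in polynomial time, and such evaluations suffice by the precision estimates in Section 3.3.

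We have $x-y-hFy\in N_\Omega(y)$, and $N_\Omega$ is monotone in each coordinate. Accretivity therefore gives $\|Tx-Tx'\|^p\le\langle x-x',\varphi(Tx-Tx')\rangle$. Thus $T$ is nonexpansive, and it has a fixed point in $\Omega$ by Brouwer's theorem.

Theorem 1 yields $x$ with $\|x-Tx\|\le h\varepsilon/2$. For $y=Tx$ we have $y=P_\Omega(y-Fy+(x-y)/h)$, so the residual of $y$ is at most $\varepsilon/2$. A sufficiently accurate approximation of $y$ is the required point. □
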